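# Approximating the CP rank of third-order tensors with an additive error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Jiang and Ng approximate the CP rank $r$ of a third-order tensor by a sum of matrix ranks lying between $r$ and $r^2$. We strengthen this estimate. Let $\mu$ be the largest rank of a linear combination of parallel slices, and let $s=r-\mu$. We give a randomized polynomial time algorithm, in exact real arithmetic, that writes any real third-order tensor as a sum of at most $\min\{r^2,\ \mu+16rs,\ \mu+\operatorname{poly}(s)\}$ rank-one tensors. The error is therefore bounded by a polynomial in $s$ alone, however large the rank is. No genericity or uniqueness assumption is made on the tensor.

**Mathematics Subject Classification** 15A69 · 15A27 · 68W25

## 1 Introduction

Low rank models for tensor completion need a computable measure of rank. For matrices, Gaussian elimination provides one. For third-order tensors, computing the CANDECOMP/PARAFAC (CP) rank is NP-hard [7,8], and so is approximating it within a certain constant factor [20].

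Zeng, Jiang and Ng [21] therefore replace the CP rank by a sum of ranks of slices. For a basis $\mathbf m_1,\mathbf m_2,\dots$ of the span of the mode-$d$ fibers of $\mathcal A$, they set $\Gamma_d=\sum_i\operatorname{rank}(\mathbf m_i^T\cdot_d\mathcal A)$. Their method rests on the estimate [21, (10), (13), (14)]
$$\operatorname{rank}(\mathcal A)\le\Gamma_d\le\operatorname{rank}(\mathcal A)^2. \tag{1}$$

Write $r=\operatorname{rank}(\mathcal A)$. The literature offers two ways of doing better than (1). The first applies a bound on the maximal rank to the Tucker core. The classical results [1,19] give $r(r+1)/2$, and the recent theorem of Buczyński and Michałek [3] gives $r^2/3+O(r^{3/2})$. These bounds hold for all tensors but are still quadratic, as is the number of terms in the approximation algorithm of [17].

The second way is to find the rank exactly under additional assumptions. Simultaneous diagonalization applies when two factor matrices have full column rank [12,14]. Koiran [11], building on Strassen's commutator argument [18], treats generic $n\times n\times p$ tensors with $p\ge4$ and $r\le 4n/3$. Kothari, Moitra and Wein [13] reach $r\le(2-\varepsilon)n$ for generic $n\times n\times n$ tensors. Sivan [16] treats all tensors satisfying the uniqueness condition of Lovitz and Petrov [15]. These results give no bound when their assumptions fail. To our knowledge, no subquadratic polynomial time guarantee has been published for arbitrary tensors, even when $r$ exceeds two of the multilinear ranks by only one.

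The aim of this paper is an estimate that holds for every tensor and has an additive error. Define
$$\mu=\max_{1\le d\le3}\ \max_{\mathbf m}\ \operatorname{rank}(\mathbf m^T\cdot_d\mathcal A),\qquad s=r-\mu .$$
The number $\mu$ is an easily computed lower bound of $r$. We compute in polynomial time a CP decomposition whose number of terms $\mathscr R(\mathcal A)$ satisfies
$$r\le\mathscr R(\mathcal A)\le\min\{r^2,\ \mu+16rs,\ \mu+c\,s^{\kappa}\}, \tag{2}$$
where $c$ and $\kappa$ are absolute constants (Theorem 4.6). The proof gives $\kappa=198$, which we have not tried to optimize.

By Sylvester's rank inequality, $s\le(r-r_1)+(r-r_2)$, where $r_1,r_2$ are any two of the multilinear ranks. Nothing is required of the third mode. For bounded $s$, (2) replaces $r^2$ by $r+O(1)$. For $s=o(r^{1/\kappa})$ it gives $(1+o(1))r$, and for $s=o(r)$ it gives $o(r^2)$. When $s$ is proportional to $r$, the order of (1) is not improved.

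As in [11,18], we start from the fact that suitably normalized slices are low rank perturbations of commuting matrices. Matrices that almost commute in the rank metric are studied in [4], in the self-adjoint and unitary cases. In [11], genericity allows the perturbation to be recovered from the commutators. For an arbitrary tensor it need not be determined at all. We show that the resulting ambiguity is confined to joint eigenvalues on a plane curve of degree $O(s)$. We recover the eigenvectors off this curve up to a small subspace, and replace the others by interpolation along a curve. Two random slices suffice for this purpose, and the basis obtained from them nearly diagonalizes all slices.

Section 2 derives two upper bounds of the CP rank. The algorithm is presented in Sect. 3 and analyzed in Sect. 4. Section 5 contains concluding remarks.

## 2 Tensor rank

### 2.1 Notation

Vectors, matrices and tensors are written $\mathbf a$, $\mathbf A$ and $\mathcal A$, and are real unless stated otherwise. The CP rank of $\mathcal A$ is the least number of tensors $\mathbf a\otimes\mathbf b\otimes\mathbf c$ with sum $\mathcal A$. The matrix $\mathbf m^T\cdot_d\mathcal A$ is the combination of the mode-$d$ slices with coefficient vector $\mathbf m$. We write $\operatorname{im}\mathbf X$ for the range of $\mathbf X$, $[\mathbf X,\mathbf Y]$ for $\mathbf{XY}-\mathbf{YX}$, and $\mathbf X-t$ for $\mathbf X-t\mathbf I$. All constants in $O(\cdot)$ are absolute.

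We use the algebraic model of computation, as in [16]. Arithmetic operations and comparisons of real numbers are exact. The real roots of a univariate polynomial are available at a cost polynomial in its degree. A *random* vector is a fresh standard Gaussian vector in the space concerned. A nonzero polynomial is almost surely nonzero at such a vector, and all statements about random vectors are meant with probability one.

### 2.2 Upper bounds of third-order tensor CP rank

We will use the following standard fact several times; it goes back to Flanders [5].

**Lemma 2.1** *Let $\mathbf M(t)$ be a polynomial matrix with $\operatorname{rank}\mathbf M(t)\le\operatorname{rank}\mathbf M(0)$ for all real $t$. Then $\mathbf M'(0)\ker\mathbf M(0)\subseteq\operatorname{im}\mathbf M(0)$.*

*Proof* Suppose that $\mathbf M(0)\mathbf v=0$ and $\mathbf M'(0)\mathbf v\notin\operatorname{im}\mathbf M(0)$. Choose $\mathbf v_i$ such that the vectors $\mathbf M(0)\mathbf v_i$ form a basis of $\operatorname{im}\mathbf M(0)$. For small $t\neq0$, the vectors $\mathbf M(t)\mathbf v_i$ and $\mathbf M(t)\mathbf v/t$ are independent, a contradiction. □

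We now normalize a given tensor $\mathcal A\ne0$. Passing to its Tucker core changes neither $r$ nor $\mu$, and decompositions of the core give decompositions of $\mathcal A$. So we assume that the size is $n_1\times n_2\times n_3$ with all $n_d\le r$.

A random combination of slices has the largest rank in its mode. Hence we can compute $n:=\mu$ and permute the modes so that it is attained in mode 3. Take a random $\mathbf z_0\in\mathbb R^{n_3}$, and change bases in the first two modes so that
$$\mathbf z_0^T\cdot_3\mathcal A=\begin{bmatrix}\mathbf I_n&0\\0&0\end{bmatrix}.$$
Let $\mathbf Z_{\mathbf z}$ be the leading $n\times n$ block of $\mathbf z^T\cdot_3\mathcal A$. A simultaneous similarity transformation of these blocks is again a change of bases in the first two modes.

**Lemma 2.2** *There are vectors $\mathbf c_1,\dots,\mathbf c_n$, an invertible matrix $\mathbf U_1$, and a subspace $G\subseteq\mathbb R^n$ of codimension at most $s$ such that every $\mathbf Z_{\mathbf z}$ agrees on $G$ with*
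$$\mathbf D_{\mathbf z}:=\mathbf U_1\operatorname{diag}(\mathbf c_1^T\mathbf z,\dots,\mathbf c_n^T\mathbf z)\,\mathbf U_1^{-1}.$$
*Moreover, $\operatorname{rank}[\mathbf Z_{\mathbf z},\mathbf Z_{\mathbf z'}]\le3s$ for all $\mathbf z,\mathbf z'$.*

*Proof* Fix a decomposition with $r$ terms before $\mathbf z_0$ is drawn. Its third factors can be scaled so that $\mathbf c_i^T\mathbf z_0=1$. Then
$$\mathbf Z_{\mathbf z}=\mathbf U\operatorname{diag}(\mathbf c_1^T\mathbf z,\dots,\mathbf c_r^T\mathbf z)\mathbf V,\qquad \mathbf{UV}=\mathbf I_n.$$
Order the terms so that the first $n$ columns of $\mathbf U$ form an invertible matrix $\mathbf U_1$. Let $G$ be the kernel of the last $s$ rows of $\mathbf V$. For $\mathbf v\in G$, the identity $\mathbf{UVv}=\mathbf v$ shows that $\mathbf{Vv}$ consists of $\mathbf U_1^{-1}\mathbf v$ followed by zeros. This proves the first claim. The commutator vanishes on every $\mathbf v$ such that $\mathbf v$, $\mathbf Z_{\mathbf z}\mathbf v$ and $\mathbf Z_{\mathbf z'}\mathbf v$ lie in $G$, which proves the second. □

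The matrices $\mathbf D_{\mathbf z}$ and the subspace $G$ are unknown and are used only in proofs. Take random $\mathbf z_1,\mathbf z_2$ and put
$$\mathbf X=\mathbf Z_{\mathbf z_1},\quad \mathbf Y=\mathbf Z_{\mathbf z_2},\quad \mathbf D_1=\mathbf D_{\mathbf z_1},\quad \mathbf D_2=\mathbf D_{\mathbf z_2}.$$
Distinct vectors $\mathbf c_i$ give distinct numbers $\mathbf c_i^T\mathbf z_1$. Hence
$$\text{every eigenvector of }\mathbf D_1\text{ is an eigenvector of all }\mathbf D_{\mathbf z}. \tag{3}$$

The next lemma deals with multiple and nonreal eigenvalues.

**Lemma 2.3** *Let $\widetilde{\mathbf X}$ be a linear operator on a subspace $K\subseteq\mathbb R^n$. Suppose that it agrees with $\mathbf D_1$ on a subspace $K_*$ of codimension at most $e$ in $K$. Let $K_0$ be the span of the eigenvectors of $\mathbf D_1$ lying in $K_*$, and let $B$ be spanned by $2e$ random vectors of $K$. Then*
$$K=K_0+\sum_{t\in T}(\widetilde{\mathbf X}-t)^{-1}B$$
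*for every set $T$ of $n$ real numbers containing no eigenvalue of $\widetilde{\mathbf X}$.*

*Proof* The operator $\widetilde{\mathbf X}$ preserves $K_0$ and is diagonalizable on it. Complexify all spaces and let $t\in\mathbb C$. Every eigenvector on $K/K_0$ with eigenvalue $t$ then lifts to $\ker(\widetilde{\mathbf X}-t)^2$.

The vectors $\mathbf v$ of this kernel with $\mathbf v,\widetilde{\mathbf X}\mathbf v\in K_*$ form a subspace of codimension at most $2e$. They satisfy $(\mathbf D_1-t)^2\mathbf v=0$. Since $\mathbf D_1$ is diagonalizable over $\mathbb R$, they lie in $K_0$. Thus all geometric multiplicities on $K/K_0$ are at most $2e$.

By the rational canonical form, $K/K_0$ is generated under $\widetilde{\mathbf X}$ by some $2e$ real vectors, and hence by $2e$ random ones. Finally, by Lagrange interpolation, the $n$ resolvents $(\widetilde{\mathbf X}-t)^{-1}$ span the algebra $\mathbb R[\widetilde{\mathbf X}]$. □

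Our first bound uses the displacement structure of Cauchy-like matrices [10].

**Proposition 2.4** *Given $s$, a CP decomposition of $\mathcal A$ with at most $\mu+16rs$ terms can be computed in polynomial time.*

*Proof* Compute a maximal independent set of common real eigenvectors of all $\mathbf Z_{\mathbf z}$. This is done by intersecting eigenspaces one slice at a time, and at most $n$ nonzero intersections occur at each stage.

Apply Lemma 2.3 with $K=\mathbb R^n$, $\widetilde{\mathbf X}=\mathbf X$, $K_*=G$ and $e=s$. By (3), the common eigenvectors span a space containing $K_0$. So we can extend our set to a basis by vectors $(\mathbf X-t)^{-1}\mathbf b$ with $\mathbf b\in B$. Trying $n$ unused values of $t$ at each step, we can give every added vector its own $t$.

Let $t_j$ be the eigenvalue of $\mathbf X$, or the value of $t$, attached to the $j$th basis vector. In the new basis, $\mathbf X$ differs from $\mathbf T=\operatorname{diag}(t_j)$ by a matrix of rank at most $2s$. Hence $\mathbf N_{\mathbf z}=[\mathbf T,\mathbf Z_{\mathbf z}]$ has rank at most $7s$.

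If $i\ne j$ and $t_i=t_j$, then the $j$th basis vector is a common eigenvector, so $\mathbf Z_{\mathbf z}(i,j)=0$. Therefore
$$\mathbf Z_{\mathbf z}(i,j)=w_{ij}\mathbf N_{\mathbf z}(i,j)\qquad(i\ne j),$$
where $w_{ij}=(t_i-t_j)^{-1}$ if $t_i\ne t_j$, and $w_{ij}=0$ otherwise.

Let $\mathbf N$ be the value of $\mathbf N_{\mathbf z}$ at a random $\mathbf z$. It has maximal rank, so Lemma 2.1 gives $\mathbf N_{\mathbf z}\ker\mathbf N\subseteq\operatorname{im}\mathbf N$ for all $\mathbf z$. Using bases $\mathbf p_l$ of $\operatorname{im}\mathbf N$ and $\mathbf q_l$ of $\operatorname{im}\mathbf N^T$, we can thus write
$$\mathbf N_{\mathbf z}=\sum_{l=1}^{\operatorname{rank}\mathbf N}\left(\mathbf p_l\mathbf h_l(\mathbf z)^T+\mathbf g_l(\mathbf z)\mathbf q_l^T\right)$$
with $\mathbf g_l,\mathbf h_l$ linear in $\mathbf z$. After entrywise multiplication by $(w_{ij})$, each column of $\mathbf p_l\mathbf h_l(\mathbf z)^T$ and each row of $\mathbf g_l(\mathbf z)\mathbf q_l^T$ defines a tensor of rank at most one.

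This gives at most $14ns$ terms, and the diagonal gives $n$ more. The entries outside the leading block are covered by at most $2s$ slices, each of rank at most $r$. □

The second bound reduces an additive estimate to the choice of a good basis. It does not depend on the number $n_3$ of slices.

**Proposition 2.5** *Suppose that, in a given basis of $\mathbb R^n$, every $\mathbf Z_{\mathbf z}$ is the sum of a diagonal matrix and a matrix of rank at most $\rho$. Then a CP decomposition of $\mathcal A$ with at most $\mu+5(s+2\rho)^2$ terms can be computed in polynomial time, without knowing $s$ or $\rho$.*

*Proof* First we produce an exactly diagonal block. Let $\mathbf Z$ be the value of $\mathbf Z_{\mathbf z}$ at a random $\mathbf z$. Starting from empty sets, grow disjoint index sets $I,J$, one index in each at a time, keeping $\mathbf Z[I,J]$ invertible. Stop when this is no longer possible. The submatrix contains no diagonal entry, so $|I|=|J|\le\rho$.

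For $i\notin I\cup J$, define $\mathbf u_i$ and $\mathbf v_i$ as follows. They are supported on $I\cup\{i\}$ and $J\cup\{i\}$ respectively, and have $i$th entry 1. The row $\mathbf u_i^T\mathbf Z$ vanishes on $J$, and the column $\mathbf Z\mathbf v_i$ vanishes on $I$.

For distinct $i,j\notin I\cup J$, the matrix $\mathbf Z[I\cup\{i\},J\cup\{j\}]$ has rank $|I|$, with left and right null vectors $\mathbf u_i$ and $\mathbf v_j$. A minor that vanishes at a random $\mathbf z$ vanishes identically. So Lemma 2.1 gives $\mathbf u_i^T\mathbf Z_{\mathbf z}\mathbf v_j=0$ for all $\mathbf z$. Also $\mathbf u_i^T\mathbf Z_{\mathbf z_0}\mathbf v_i=\mathbf u_i^T\mathbf v_i=1$.

Extend the $\mathbf u_i$ and the $\mathbf v_i$, padded with zeros, to bases of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$. Put $m=n-2|I|$ and $k=r-m\le s+2\rho$. In the new coordinates, the fibers $\mathbf a_{ij}=\mathcal A(i,j,:)$ satisfy
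$$\mathbf a_{ii}\neq0,\qquad \mathbf a_{ij}=0\qquad(i,j\le m,\ i\ne j),$$
and $n_1,n_2\le m+k$.

Next we treat the border by an exchange argument familiar from the substitution method [9]. The mode-1 slices of $\mathcal A(:,1{:}m,:)$ lie in the span of $r$ matrices of rank at most one. The first $m$ slices are the independent matrices $\mathbf e_i\mathbf a_{ii}^T$, where $\mathbf e_i$ is the $i$th unit vector. Hence all these slices lie in the span of the first $m$ and at most $k$ further rank-one matrices. The rows of the latter span a space $H$ with $\dim H\le k$ and
$$\mathbf a_{li}\in H+\mathbb R\mathbf a_{ii}\qquad(l>m,\ i\le m). \tag{4}$$

We compute a substitute $H'$ for $H$. Start with $H'=0$. Whenever some $\mathbf a_{li}\notin H'+\mathbb R\mathbf a_{ii}$, add both $\mathbf a_{li}$ and $\mathbf a_{ii}$ to $H'$. By (4), each such step increases $\dim(H\cap H')$. Thus the final $H'$ has dimension at most $2k$, and $\mathbf a_{li}\in\alpha_{li}\mathbf a_{ii}+H'$ for computable scalars $\alpha_{li}$. In the same way, $\mathbf a_{il}\in\beta_{il}\mathbf a_{ii}+H''$ with $\dim H''\le2k$.

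Subtract from $\mathcal A$ the $m$ terms
$$\Big(\mathbf e_i+\sum_{l>m}\alpha_{li}\mathbf e_l\Big)\otimes\Big(\mathbf e_i+\sum_{l>m}\beta_{il}\mathbf e_l\Big)\otimes\mathbf a_{ii}.$$
The remainder vanishes on the leading block. Its two border blocks consist of at most $2k$ slices in total, each of rank at most $2k$. Its corner consists of at most $k^2$ fibers. Altogether there are at most $m+5k^2$ terms. □

No choice of bases in (1) gives an additive estimate of this kind.

**Example 2.6** Let $k\ge1$, $n\ge2k+1$ and $\mathbf v_i=(1,i,\dots,i^{n-1})^T$, and put $\mathcal A=\sum_{i=1}^{n+k}\mathbf v_i\otimes\mathbf v_i\otimes\mathbf v_i$. The first slice is positive definite, so $\mu=n$ and $s\le k$. A nontrivial combination of slices involves $h\ge k+1$ of the terms. By Sylvester's inequality its rank is at least $2\min\{h,n\}-h\ge k+1$. Hence $\Gamma_d\ge(k+1)n$ for every basis, and $\Gamma_d=n^2$ for a generic basis. For fixed $k$, (2) gives $n+O(1)$.

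## 3 Model and algorithm

Let $Q$ be a subspace of $\mathbb R^n$. We call $\mathbf v$ a *$Q$-eigenvector* of $(\mathbf X,\mathbf Y)$ at $(\alpha,\beta)\in\mathbb R^2$ if
$$(\mathbf X-\alpha)\mathbf v\in Q,\qquad(\mathbf Y-\beta)\mathbf v\in Q.$$
Let $E(Q)$ be the span of all $Q$-eigenvectors, at all real points. To find a basis for Proposition 2.5, we consider the model
$$\min_Q\ \dim Q\quad\text{s.t.}\quad E(Q)=\mathbb R^n. \tag{5}$$
Define
$$P=\operatorname{im}(\mathbf X-\mathbf D_1)+\operatorname{im}(\mathbf Y-\mathbf D_2),\qquad C=\operatorname{im}[\mathbf X,\mathbf Y].$$
By Lemma 2.2, $\dim P\le2s$ and $\dim C\le3s$. The space $P$ is feasible for (5), but it is unknown. We will solve (5) approximately by enlarging the known space $C$.

For a subspace $S$, let $S^{(j)}$ be the sum of the images of $S$ under all products of at most $j$ factors $\mathbf X$ or $\mathbf Y$, including the empty product. For a polynomial $g=\sum g_{ab}x^ay^b$, put $g(\mathbf X,\mathbf Y)=\sum g_{ab}\mathbf X^a\mathbf Y^b$.

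### 3.1 The algorithm for CP rank approximation

In the following procedure, $\sigma$ is a guess for $s$. The positive integers $\theta_1,\theta_2$ are absolute constants, fixed in the proof of Theorem 4.4.

> **Basis procedure with parameter $\sigma$**
>
> 1. Set $d=\theta_1\sigma^3$ and $j=\theta_2\sigma^{13}$. Compute $W=E(C^{(2\sigma)})$.
> 2. Find a nonzero real polynomial $f$ of degree at most $d$ with $\operatorname{im}f(\mathbf X,\mathbf Y)\subseteq W+C^{(d)}$. If there is none, report failure.
> 3. Set $K=\ker f(\mathbf X,\mathbf Y)$, and choose $B_1$ with $K+\mathbf XK=K\oplus B_1$. Let $B_2$ be spanned by $2(\sigma+\dim B_1)$ random vectors of $K$.
> 4. Set $Q=(B_1+B_2+C)^{(j)}$. Compute a basis of $E(Q)$ consisting of $Q$-eigenvectors, and extend it to a basis of $\mathbb R^n$.

The additive approximation of CP rank (AACP) tries all guesses.

> **AACP**
>
> 1. Normalize $\mathcal A$ and choose $\mathbf X,\mathbf Y$ as in Sect. 2.2. Record the decomposition given by rank factorizations of the mode-3 slices.
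> 2. For $\sigma=0,\dots,n$, run the construction of Proposition 2.4 with $\sigma$ in place of $s$. Record the result if the required basis is found.
> 3. For $\sigma=1,\dots,n$, run the basis procedure. If it succeeds, apply Proposition 2.5 in that basis and record the result.
> 4. Return the shortest recorded decomposition, in the original coordinates. Its length is $\mathscr R(\mathcal A)$.

A wrong guess may lead to failure or to a long decomposition, but every recorded decomposition sums to $\mathcal A$.

### 3.2 Implementation of AACP

The spaces $S^{(j)}$ are computed from $S^{(j+1)}=S^{(j)}+\mathbf XS^{(j)}+\mathbf YS^{(j)}$. The search for $f$ is a homogeneous linear system in $O(d^2)$ unknowns. It remains to compute $E(Q)$.

**Lemma 3.1** *A basis of $E(Q)$ consisting of $Q$-eigenvectors can be computed in polynomial time.*

*Proof* Let $S$ be the span of the vectors found so far. Choose matrices $\boldsymbol\Pi_Q,\boldsymbol\Pi_S$ with kernels $Q,S$, and put
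$$\mathbf M(\alpha,\beta)=\begin{bmatrix}\boldsymbol\Pi_Q(\mathbf X-\alpha)\\ \boldsymbol\Pi_Q(\mathbf Y-\beta)\end{bmatrix},\qquad \mathbf N(\alpha,\beta)=\begin{bmatrix}\mathbf M(\alpha,\beta)\\ \boldsymbol\Pi_S\end{bmatrix}.$$
There is a $Q$-eigenvector at $(\alpha,\beta)$ outside $S$ exactly when $\operatorname{rank}\mathbf N>\operatorname{rank}\mathbf M$ at that point. Both ranks are determined by which coefficients of the characteristic polynomials of $\mathbf M^T\mathbf M$ and $\mathbf N^T\mathbf N$ vanish. These coefficients are $2n$ polynomials in $(\alpha,\beta)$ of degree at most $2n$, and can be computed by interpolation.

For polynomials in two variables, cylindrical algebraic decomposition produces a point for every realizable sign pattern. Its cost is polynomial in their number and degrees [2, Chap. 11]. Testing these points either gives a new vector or shows that $S=E(Q)$. At most $n+1$ rounds are needed. □

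Thus AACP runs in time polynomial in the size of $\mathcal A$, with an exponent independent of $r$ and $s$.

## 4 Error analysis of AACP

### 4.1 Basic properties

We abbreviate $g(\mathbf D_1,\mathbf D_2)$ to $g(\mathbf D)$.

**Lemma 4.1** *Let $g,h$ be polynomials and let $S$ be a subspace.*

1. *The range of $g(\mathbf X,\mathbf Y)h(\mathbf X,\mathbf Y)-(gh)(\mathbf X,\mathbf Y)$ lies in $C^{(\deg g+\deg h)}$.*
2. *$\dim S^{(j)}\le(j+1)^2(\dim S+\dim C)$.*
3. *The range of $g(\mathbf X,\mathbf Y)-g(\mathbf D)$ lies in $P^{(\deg g)}$.*
4. *If $(\mathbf X-t)\mathbf v\in S$, then $g(\mathbf X,\mathbf Y)\mathbf v-g(t,\mathbf Y)\mathbf v\in(S+C)^{(\deg g)}$.*

*Proof* Exchanging two adjacent factors in a product of length $j$ changes it by a matrix with range in $C^{(j-2)}$. This proves part 1. By induction on $j$ it also gives
$$(S+C)^{(j)}=\sum_{a+b\le j}\mathbf X^a\mathbf Y^b(S+C),$$
which proves part 2. For part 3, replace the factors of a monomial by $\mathbf D_1,\mathbf D_2$ one at a time, starting from the right. For part 4, write $g(x,y)-g(t,y)=q(x,y)(x-t)$ and use part 1. □

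**Lemma 4.2** *Let $S\subseteq S'$ and $L$ be subspaces with $\mathbf XS\subseteq S+L$ and $\mathbf XS'\subseteq S'+L$, and let $b=\dim S'/S$. Then there is a monic polynomial $\delta(x)$ of degree $b$ with $\delta(\mathbf X)S'\subseteq S+L^{(b)}$.*

*Proof* Let the columns of $\mathbf V$ be a basis of $S'$ modulo $S$. There is a $b\times b$ matrix $\mathbf J$ such that the columns of $\mathbf{XV}-\mathbf{VJ}$ lie in $S+L$. By induction, the columns of $\mathbf X^a\mathbf V-\mathbf V\mathbf J^a$ lie in $S+L^{(a)}$, and so does $\mathbf X^aS$. Take for $\delta$ the characteristic polynomial of $\mathbf J$. □

The next lemma is the key step. Off a curve, it trades an unknown error space for one generated by the commutator. Its proof is an effective use of the exactness of the Koszul complex in two variables.

**Lemma 4.3** *Let $\mathbf X,\mathbf Y$ be any two $n\times n$ matrices, let $C=\operatorname{im}[\mathbf X,\mathbf Y]$, and let $S$ be a subspace of dimension $b$. There is a nonzero polynomial $f_0$ of degree at most $b$ with the following property. If $\mathbf v$ is an $S$-eigenvector at $(\alpha,\beta)$ and $f_0(\alpha,\beta)\ne0$, then $\mathbf v-\mathbf p$ is a $C^{(b)}$-eigenvector at $(\alpha,\beta)$ for some $\mathbf p\in S^{(b)}$.*

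*Proof* We may assume $b\ge1$. Let $\mathbf s_1,\dots,\mathbf s_b$ be a basis of $S$, and define
$$\pi:\mathbb R[x,y]^b\to\mathbb R^n,\qquad\pi(\mathbf u)=\sum_iu_i(\mathbf X,\mathbf Y)\mathbf s_i.$$
Lemma 4.1(1) holds for any pair of matrices, and gives
$$\pi(g\mathbf u)\equiv g(\mathbf X,\mathbf Y)\pi(\mathbf u)\pmod{C^{(\deg g+\deg\mathbf u)}}. \tag{6}$$
Let the columns of $\mathbf L(x,y)$ be a basis of the real vector space $\{\mathbf u:\deg\mathbf u\le1,\ \pi(\mathbf u)\in C\}$. Let $k\le b$ be the rank of $\mathbf L$ over $\mathbb R(x,y)$. Take for $f_0$ a nonzero $k\times k$ minor, with $f_0=1$ if $k=0$.

Let $\mathbf v$ be as in the statement. Write $(\mathbf X-\alpha)\mathbf v=\pi(\mathbf q_1)$ and $(\mathbf Y-\beta)\mathbf v=\pi(\mathbf q_2)$ with constant vectors $\mathbf q_1,\mathbf q_2$. The map $\pi$ sends $(x-\alpha)\mathbf q_2-(y-\beta)\mathbf q_1$ to $[\mathbf X,\mathbf Y]\mathbf v\in C$. Hence
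$$(x-\alpha)\mathbf q_2-(y-\beta)\mathbf q_1=\mathbf{Lw} \tag{7}$$
for a constant vector $\mathbf w$. In particular, $\mathbf L(\alpha,\beta)\mathbf w=0$.

For each column outside the chosen minor, Cramer's rule gives a polynomial null vector of $\mathbf L$ of degree at most $k$. Its entry in that column is $f_0$, and its other entries outside the minor are zero. Since $f_0(\alpha,\beta)\neq0$, the values of these vectors form a basis of $\ker\mathbf L(\alpha,\beta)$. So some $\mathbf w'$ of degree at most $b$ satisfies $\mathbf{Lw}'=0$ and $\mathbf w'(\alpha,\beta)=\mathbf w$.

Write $\mathbf w-\mathbf w'=(x-\alpha)\mathbf w_1+(y-\beta)\mathbf w_2$ with $\deg\mathbf w_i\le b-1$. Then (7) becomes
$$(x-\alpha)(\mathbf q_2-\mathbf{Lw}_1)=(y-\beta)(\mathbf q_1+\mathbf{Lw}_2).$$
Hence there is $\mathbf u$ of degree at most $b-1$ with
$$\mathbf q_1+\mathbf{Lw}_2=(x-\alpha)\mathbf u,\qquad \mathbf q_2-\mathbf{Lw}_1=(y-\beta)\mathbf u.$$
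Put $\mathbf p=\pi(\mathbf u)\in S^{(b)}$. By (6), $\pi(\mathbf{Lw}_i)\in C^{(b)}$. Applying $\pi$ to the last two identities and using (6) again, we find that $(\mathbf X-\alpha)(\mathbf v-\mathbf p)$ and $(\mathbf Y-\beta)(\mathbf v-\mathbf p)$ lie in $C^{(b)}$. □

### 4.2 Behavior of the basis procedure

**Theorem 4.4** *Let $\sigma=s\ge1$. The basis procedure succeeds, and there is a subspace $B$ of dimension $O(s^{33})$ such that every vector of the returned basis is a $B$-eigenvector of $(\mathbf X,\mathbf Y)$.*

*Proof* All dimension estimates below use Lemma 4.1(2).

*Step 1: the polynomial $f$ exists.* Apply Lemma 4.3 with $S=P$. A common eigenvector of $\mathbf D_1,\mathbf D_2$ is a $P$-eigenvector of $(\mathbf X,\mathbf Y)$. If $f_0$ does not vanish at its pair of eigenvalues, it therefore lies in $W+P^{(2s)}$. Such eigenvectors span $\operatorname{im}f_0(\mathbf D)$. By Lemma 4.1(3),
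$$S':=W+\operatorname{im}f_0(\mathbf X,\mathbf Y)\subseteq W+P^{(2s)},$$
so $\dim S'/W=O(s^3)$.

Put $L=C^{(2s+1)}$. The definition of $W$ gives $\mathbf XW\subseteq W+L$, and Lemma 4.1(1) gives $\mathbf XS'\subseteq S'+L$. Let $\delta$ be given by Lemma 4.2. If $\theta_1$ is large enough, then $\delta(x)f_0(x,y)$ meets the requirement on $f$.

From now on $f$ is whichever polynomial the procedure finds.

*Step 2: $W+K$ has small codimension.* The matrix $f(\mathbf X,\mathbf Y)-f(\mathbf D)$ has range in $P^{(d)}$, and thus rank $O(s^7)$. Hence
$$K\cap\ker f(\mathbf D)\text{ has codimension }O(s^7)\text{ in both }K\text{ and }\ker f(\mathbf D). \tag{8}$$
Also $\operatorname{im}f(\mathbf D)\subseteq W+C^{(d)}+P^{(d)}$. Since $f(\mathbf D)$ is diagonalizable, its kernel and range together span $\mathbb R^n$. It follows that
$$\operatorname{codim}(W+K)=O(s^7). \tag{9}$$

By Lemma 4.1(1), $f(\mathbf X,\mathbf Y)$ maps $K+\mathbf XK$ into $C^{(d+1)}$. It is injective on $B_1$. Thus $B_1$ and $B_2$ have dimension $O(s^7)$, and $\dim Q=O(s^{33})$.

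*Step 3: a relation on $K$ modulo $Q$.* Let $h_1$ be the product of the distinct irreducible real factors of $f$ that involve $y$ and have infinitely many real zeros. Every other factor either depends only on $x$ or has finitely many real zeros. In the latter case these zeros are singular points, by the implicit function theorem. By Bézout's theorem there are at most $d^2$ such points in total.

Hence there is a nonzero $\delta_1(x)$ of degree at most $d+d^2$ such that $h=\delta_1h_1$ vanishes at every real zero of $f$. In particular, $\deg h=O(s^6)$.

The eigenvalues of $\mathbf D_1,\mathbf D_2$ are real, so $h(\mathbf D)$ vanishes on $\ker f(\mathbf D)$. By (8) and Lemma 4.1(3), the space $S''=h(\mathbf X,\mathbf Y)K$ has dimension $O(s^{13})$. From $\mathbf XK\subseteq K+B_1$ and Lemma 4.1(1),
$$\mathbf XS''\subseteq S''+(B_1+C)^{(\deg h+1)}.$$
Apply Lemma 4.2 to $0\subseteq S''$, and let $\delta_2$ be the product of the resulting polynomial and $\delta_1$. If $\theta_2$ is large enough, then $\deg(\delta_2h_1)<j$ and
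$$\delta_2(\mathbf X)\,h_1(\mathbf X,\mathbf Y)\,K\subseteq Q. \tag{10}$$

*Step 4: interpolation along the curve $h_1=0$.* Let $\widetilde{\mathbf X}:K\to K$ be $\mathbf X$ followed by the projection onto $K$ along $B_1$. Fix $\mathbf b\in B_2$ and put $\mathbf v(t)=(\widetilde{\mathbf X}-t)^{-1}\mathbf b$. We claim that
$$\mathbf v(t)\in E(Q)+Q\quad\text{for all but finitely many real }t. \tag{11}$$

Exclude the eigenvalues of $\widetilde{\mathbf X}$ and the roots of $\delta_2$. We have $(\mathbf X-t)\mathbf v(t)\in B_1+B_2$. So (10) and Lemma 4.1(4) give
$$h_1(t,\mathbf Y)\mathbf v(t)\in Q.$$
If $h_1=1$, this proves (11). Otherwise define
$$q(t,\beta,y)=\frac{h_1(t,y)-h_1(t,\beta)}{y-\beta},\qquad \mathbf w(t,\beta)=q(t,\beta,\mathbf Y)\mathbf v(t),$$
and note that $q$ is a polynomial.

Let $(t,\beta)$ be a real zero of $h_1$ with $t$ not excluded. Then $(\mathbf Y-\beta)\mathbf w=h_1(t,\mathbf Y)\mathbf v(t)\in Q$. By Lemma 4.1(1), $(\mathbf X-t)\mathbf w$ differs from $q(t,\beta,\mathbf Y)(\mathbf X-t)\mathbf v(t)\in Q$ by an element of $C^{(j)}\subseteq Q$. Thus $\mathbf w(t,\beta)\in E(Q)$.

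Let $\lambda$ be a real linear functional vanishing on $E(Q)$. Then
$$\det(\widetilde{\mathbf X}-t)\,\lambda(\mathbf w(t,\beta))$$
is a polynomial in $(t,\beta)$. Each irreducible factor of $h_1$ has infinitely many real zeros, and only finitely many for any one value of $t$. It therefore shares infinitely many zeros with this polynomial, and divides it by Bézout's theorem. Consequently $\lambda(\mathbf w(t,\beta))=0$ also at all *complex* zeros of $h_1$ with $t$ not excluded.

The polynomial $h_1$ is squarefree. So for all but finitely many real $t$, $h_1(t,y)$ has $\deg_yh_1$ distinct complex roots $\beta$. The corresponding polynomials $q(t,\beta,y)$ are, up to scaling, a Lagrange basis, and their span contains 1. Hence $\lambda(\mathbf v(t))=0$. The exceptional values of $t$ depend on neither $\lambda$ nor $\mathbf b$, and (11) follows.

*Step 5: conclusion.* The operators $\widetilde{\mathbf X}$ and $\mathbf D_1$ agree on
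$$K_*=\{\mathbf v\in K\cap G:\mathbf{Xv}\in K\},$$
which has codimension at most $s+\dim B_1$ in $K$. By (3), the eigenvectors of $\mathbf D_1$ in $K_*$ are common eigenvectors of $\mathbf X$ and $\mathbf Y$, so they lie in $E(Q)$. Lemma 2.3 and (11) now give $K\subseteq E(Q)+Q$.

We may assume $j\ge2s$, so that $W\subseteq E(Q)$. By (9), $E(Q)$ has codimension $O(s^{33})$. Let $N$ be the span of the vectors added to complete the basis. Then $B=Q+\mathbf XN+\mathbf YN$ has the required properties. □

### 4.3 The approximation bound

The basis procedure sees only two of the matrices $\mathbf Z_{\mathbf z}$. We now show that it serves all of them. The proof differentiates with respect to a generic projection, as in Kronecker's parametrization of algebraic sets; see [6].

**Lemma 4.5** *Let $S$ be any subspace of dimension $b$, and let $\mathbf z\in\mathbb R^{n_3}$. There is a subspace $S_{\mathbf z}$ of dimension $O(b^3)$ such that every $S$-eigenvector $\mathbf v$ of $(\mathbf D_1,\mathbf D_2)$ satisfies $(\mathbf D_{\mathbf z}-\gamma)\mathbf v\in S_{\mathbf z}$ for some real $\gamma$ depending on $\mathbf v$.*

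*Proof* For $I\subseteq\{1,\dots,n\}$ and $k\ge0$, consider the matrix that evaluates polynomials of degree at most $k$ at the points
$$p_i=(\mathbf c_i^T\mathbf z_1,\ \mathbf c_i^T\mathbf z_2),\qquad i\in I.$$
There are countably many pairs $(I,k)$. So, with probability one, all these matrices have the largest rank possible as $\mathbf z_1,\mathbf z_2$ vary. This event does not depend on $S$ or $\mathbf z$.

Apply Lemma 4.3 to the commuting pair $(\mathbf D_1,\mathbf D_2)$, and let $u$ be the squarefree part of the resulting polynomial. Let $T$ be the space $S^{(b)}$ formed with this pair, so that $\dim T\le b(b+1)^2$.

Take $I=\{i:u(p_i)=0\}$ and $k=b$. The coefficient vector of $u$ lies in the kernel of the evaluation matrix. Replace $\mathbf z_2$ by $\mathbf z_2+t\mathbf z$ and apply Lemma 2.1. We obtain a polynomial $g$ of degree at most $b$ with
$$(\mathbf c_i^T\mathbf z)\,u_y(p_i)=g(p_i)\qquad(i\in I),$$
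where $u_y=\partial u/\partial y$. Thus $\mathbf D_{\mathbf z}u_y(\mathbf D)-g(\mathbf D)$ vanishes on $\ker u(\mathbf D)$, and for some matrix $\mathbf H$,
$$\mathbf D_{\mathbf z}u_y(\mathbf D)-g(\mathbf D)=\mathbf H\,u(\mathbf D). \tag{12}$$

Let $\mathbf v$ be an $S$-eigenvector at $(\alpha,\beta)$. There are three cases.

(i) Suppose $u(\alpha,\beta)\ne0$. The commutator is zero, so Lemma 4.3 gives $\mathbf v\in\ker(\mathbf D_1-\alpha)+T$. By (3), $(\mathbf D_{\mathbf z}-\gamma)\mathbf v\in T+\mathbf D_{\mathbf z}T$ for some $\gamma$.

(ii) Suppose $u(\alpha,\beta)=0$ and $u_y(\alpha,\beta)\ne0$. Every polynomial $q$ of degree at most $b$ satisfies $q(\mathbf D)\mathbf v-q(\alpha,\beta)\mathbf v\in T$. Applying (12) to $\mathbf v$ therefore gives
$$u_y(\alpha,\beta)\,\mathbf D_{\mathbf z}\mathbf v-g(\alpha,\beta)\,\mathbf v\in T+\mathbf D_{\mathbf z}T+\mathbf HT .$$

(iii) Suppose $u(\alpha,\beta)=u_y(\alpha,\beta)=0$. Write $u=u_0(x)u_1(x,y)$, where every irreducible factor of $u_1$ involves $y$. Since $u$ is squarefree, $u_1$ and $\partial u_1/\partial y$ have no common factor. By Bézout's theorem, $\alpha$ belongs to a fixed set of at most $b+b^2$ numbers. For each of them choose $T_\alpha$ of dimension at most $b$ with
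$$\{\mathbf w:(\mathbf D_1-\alpha)\mathbf w\in S\}=\ker(\mathbf D_1-\alpha)+T_\alpha.$$
As in (i), $(\mathbf D_{\mathbf z}-\gamma)\mathbf v\in T_\alpha+\mathbf D_{\mathbf z}T_\alpha$ for some $\gamma$.

The space $S_{\mathbf z}=T+\mathbf D_{\mathbf z}T+\mathbf HT+\sum_\alpha(T_\alpha+\mathbf D_{\mathbf z}T_\alpha)$ covers all three cases. □

**Theorem 4.6** *There is an absolute constant $c$ with the following property. For every nonzero real third-order tensor $\mathcal A$, AACP runs in polynomial time. With probability one it returns a CP decomposition of $\mathcal A$ whose length satisfies*
$$r\le\mathscr R(\mathcal A)\le\min\{r^2,\ \mu+16rs,\ \mu+c\,s^{198}\},$$
*where $r=\operatorname{rank}(\mathcal A)$ and $s=r-\mu$.*

*Proof* The running time was established in Sect. 3.2. The lower bound holds because the output is a CP decomposition. The first recorded decomposition has at most $n_3\min\{n_1,n_2\}\le r^2$ terms.

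If $s>n$, then $r<2s$, so $r^2\le\min\{2rs,4s^2\}$ and we are done. Otherwise AACP tries $\sigma=s$, and Proposition 2.4 gives the second bound. This also gives the third bound when $s=0$.

Let $1\le s\le n$, and take the basis and the space $B$ of Theorem 4.4. The basis vectors are $(B+P)$-eigenvectors of $(\mathbf D_1,\mathbf D_2)$, and $\dim(B+P)=O(s^{33})$. By Lemma 4.5, in this basis every $\mathbf D_{\mathbf z}$ is the sum of a diagonal matrix and a matrix of rank $O(s^{99})$. The same holds for $\mathbf Z_{\mathbf z}$, because $\operatorname{rank}(\mathbf Z_{\mathbf z}-\mathbf D_{\mathbf z})\le s$. Proposition 2.5 then gives a decomposition with $\mu+O(s^{198})$ terms. □

## 5 Conclusions

The estimate of [21] determines the CP rank up to a polynomial. We have shown that the difference between the CP rank and the largest slice rank can itself be determined up to a polynomial, for every real third-order tensor. The upper bound comes with an explicit decomposition.

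The result concerns exact arithmetic and fully observed tensors. We make no claim about bit complexity, numerical stability or practical performance, and we have not analyzed the use of $\mathscr R$ inside a completion algorithm. It would be interesting to find the best exponent $\kappa$ in (2). Since $s<r$, any $\kappa<2$ would improve the exponent in (1) for all tensors, so $\kappa=2$ is the natural next target.
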